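# A Strongly Polynomial Newton Method for M-Tensor Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving $\mathcal Ax^{m-1}=b$, where $\mathcal A$ is a strong M-tensor and $b\ge0$. Suppose that a vector $u>0$ with $\mathcal Au^{m-1}\ge0$ is known, as it is for every diagonally dominant M-tensor. We first prove an entrywise perturbation bound for the positive solution that depends only on the order and the dimension. We then give a Newton method that reaches componentwise relative error $\epsilon$ in $\lceil\log_2\log_2(2/\epsilon)\rceil$ steps, after an initialization that takes a strongly polynomial number of operations. The operation bound involves neither the sizes of the entries nor any condition number. Finally, we extend the method to the extremal nonnegative solutions, to the spectral radius of a nonnegative tensor, and to floating point data in the Turing model.

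## 1 Introduction

Close to a regular solution, Newton's method doubles the number of correct digits at each step. The time it takes to get close usually depends on the data. Consider the system
$$x_1^2=1,\qquad x_2^2-\beta x_1x_2=2\beta^2,\qquad 0<\beta\le\tfrac12, \tag{1.1}$$
whose positive solution is $(1,2\beta)$. Apply Newton's method in the variables $y_i=x_i^2$, starting from $(1,1)$. The quantity $z=4y_2/\beta^2$ has to travel from $4/\beta^2$ to $16$, and a direct computation gives $z_{k+1}\ge\sqrt{z_k}$. So the number of steps needed for one correct digit is unbounded as $\beta\to0$. For a linear system, in contrast, Gaussian elimination takes $O(n^3)$ operations whatever the entries are.

System (1.1) is an instance of the tensor equation
$$\mathcal Ax^{m-1}=b, \tag{1.2}$$
where $\mathcal A=(a_{i_1\ldots i_m})$ is a real tensor of order $m\ge2$ and dimension $n$, and
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$

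We fix some notation. Let $[n]=\{1,\dots,n\}$ and $\mathbf e=(1,\dots,1)^T$. The product $x\circ y$, the power $x^{[p]}$, and $e^x$ and $\log x$ are taken componentwise. For a vector $\alpha$ we write $y^\alpha=\prod_jy_j^{\alpha_j}$. The identity tensor is $\mathcal I$. The spectral radius of a tensor $\mathcal B\ge0$ is given by the Collatz–Wielandt formula (see [10, (2.6)])
$$\rho(\mathcal B)=\inf_{x>0}\max_i\frac{(\mathcal Bx^{m-1})_i}{x_i^{m-1}}. \tag{1.3}$$

**Definition 1.1** ([7]). A tensor $\mathcal A$ is a *strong M-tensor* if $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s>\rho(\mathcal B)$. Equivalently, its off-diagonal entries are nonpositive and $\mathcal Ax^{m-1}>0$ for some $x>0$.

We call $u>0$ a *scaling vector* of $\mathcal A$ if $\mathcal Au^{m-1}\ge0$. For a diagonally dominant M-tensor one can take $u=\mathbf e$.

Ding and Wei [8] showed that (1.2) has a unique positive solution when $\mathcal A$ is a strong M-tensor and $b>0$. Methods for computing it include splitting methods [8, 19], a homotopy method [14] and a Newton-type method [15]. Li, Xu and Guan [17] applied Newton's method in the variables $y=x^{[m-1]}$, starting from a multiple of a vector $u>0$ with $\mathcal Au^{m-1}>0$. They proved global and quadratic convergence for $b>0$, and treated $b\ge0$ under further assumptions. When $b$ has zero elements there may be exponentially many nonnegative solutions. Among them are a minimal and a maximal one [13, 16]. Guo [13] computed these two by fixed point iterations and asked for faster methods.

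These results concern convergence and asymptotic rates, and they do not bound the total work. Such bounds are known for related problems. Ahmadinejad, Jambulapati, Saberi and Sidford [1] solved M-matrix systems in nearly linear time, with polylogarithmic dependence on a condition number. Friedland and Gaubert [10] used the ellipsoid method to approximate the spectral radius of a weakly irreducible nonnegative tensor in time polynomial in the bit length of the data.

In this paper we show that, once a scaling vector is known, the work needed for (1.2) can be bounded independently of the data, as it can for linear systems. The equation is given as a list of monomials with like terms collected. Let $N$ be $n$ plus the number of off-diagonal monomials in all rows. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$ on real numbers. Some nonrational operation is unavoidable, since no rational function approximates $\sqrt b$ within a constant factor for all large $b$. A procedure is *strongly polynomial* if its number of operations is bounded by a polynomial in $N$ and $\log m$. Our results are the following.

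- Given a scaling vector and any $b\ge0$, the minimal and maximal nonnegative solutions can be computed to componentwise relative error $\epsilon$ by a strongly polynomial initialization and $\lceil\log_2\log_2(2/\epsilon)\rceil$ Newton steps (Theorems 4.5 and 5.1).
- The componentwise condition number of the positive solution, with respect to the off-diagonal entries, $\mathcal Au^{m-1}$ and $b$, is at most $4(2m)^{2n}$. Exponential growth in $n$ is unavoidable for $m\ge3$ (Theorem 3.2 and the remark after it).
- The spectral radius of every nonnegative tensor can be computed to relative error $\epsilon$ in a number of operations polynomial in $N$, $\log m$ and $\log(1/\epsilon)$. This also produces a scaling vector when none is given (Theorem 5.2).
- In the Turing model, the scaled equation can be solved in polynomial time even for floating point data whose exponents are written in binary (Theorem 5.3).

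To our knowledge, no data-independent bound of these kinds was known for $m\ge3$.

Several ideas come from earlier work. The perturbation bound is a nonlinear counterpart of the theory of Alfa, Xue and Ye [2] for diagonally dominant M-matrices. Linial, Samorodnitsky and Wigderson [18] removed the dependence on the data in matrix scaling by first solving a combinatorial problem. Friedland and Gaubert [9, 10] used tropical analogues and convexity in $\log x$ for the spectral radius. The main difficulty here is that $\mathcal A$ may be arbitrarily close to singular, and then the tropical approximation may be arbitrarily poor. We overcome this by showing that the monomials responsible for near singularity can be linearized, and then eliminated, with little effect on the solution.

In Section 2 we find a region of quadratic convergence that does not depend on the data. Section 3 proves the perturbation bound. In Section 4 we state the method and bound its cost. Section 5 contains the extensions, and Section 6 some final remarks.

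## 2 Newton's Method for M-Tensor Equation (1.2) with a Positive Solution

Let $\mathcal A$ be a strong M-tensor with scaling vector $u$, let $b\ge0$, and put $d=m-1$. We replace $x$ by $u\circ x$, which does not affect relative errors, and set $y=x^{[d]}$ as in [17]. Then (1.2) becomes
$$f_i(y):=r_iy_i+\sum_{\nu\in E_i}c_\nu\,(y_i-y^{\alpha_\nu})-b_i=0,\qquad i\in[n]. \tag{2.1}$$
Here $r=\mathcal Au^{d}\ge0$, and the disjoint sets $E_i$ index the off-diagonal monomials, which we call *terms*. Each $c_\nu$ is positive. Each $\alpha_\nu$ has nonnegative entries that are multiples of $1/d$ and sum to one. With $E=\bigcup_iE_i$ we have $N=n+|E|$. We shall also meet auxiliary equations of the form (2.1) in which exponent vectors are repeated or $y^{\alpha_\nu}=y_i$. Sections 2 and 3 apply to them as well.

Write
$$H(y)=f(y)+b,\qquad a_i=r_i+\sum_{\nu\in E_i}c_\nu,\qquad \ell_\nu(t)=\alpha_\nu^Tt-t_i\quad(\nu\in E_i).$$
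Homogeneity and the arithmetic–geometric mean inequality give
$$f'(y)y=H(y),\qquad f'(y)z\le H(z)\qquad(y,z>0). \tag{2.2}$$

Let $\Gamma$ be the digraph on $[n]$ with an arc $i\to j$ whenever $j\in\operatorname{supp}\alpha_\nu$ for some $\nu\in E_i$. A vector $q\ge0$ is *chained* if from every vertex there is a path, possibly of length zero, to a vertex $j$ with $q_j>0$. We use the following standard fact [4, 21].

**(M)** Let $J$ be a matrix whose off-diagonal entries are negative on the arcs of $\Gamma$ and zero elsewhere. If $Jz$ is nonnegative and chained for some $z>0$, then $J$ is a nonsingular M-matrix. In particular, $J^{-1}\ge0$.

Throughout Sections 2–4 we make the following assumption on (2.1).

**Assumption 2.1.** The vectors $r$ and $b$ are chained.

It depends only on the zero pattern of the data. By the next lemma, for a strong M-tensor it holds exactly when (1.2) has a positive solution.

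**Lemma 2.2.** *(i) Suppose, in place of Assumption 2.1, that $H(w)>0$ for some $w>0$. If $y>0$ and $H(y)\ge0$, then $H(y)$ is chained.*

*(ii) If $z\ge0$, $y>0$ and $f(z)\le0\le f(y)$, then $z\le y$.*

*(iii) Equation (2.1) has a unique positive solution $y^*$.*

*Proof.* (i) Otherwise the vertices with no path to $\operatorname{supp}H(y)$ form a nonempty set $S$ that no arc leaves. Scale $w$ so that $w\ge y$ on $S$, with equality at some $i\in S$. Then $H_i(w)\le H_i(y)=0$, a contradiction.

(ii) Suppose that $\lambda=\max_iz_i/y_i>1$, and let $S$ be the set of maximizers. For $i\in S$,
$$b_i\ge H_i(z)\ge H_i(\lambda y)\ge\lambda b_i.$$
Hence $b_i=0$ and $H_i(z)=H_i(\lambda y)$. The equality forces all out-neighbours of $i$ to lie in $S$. This contradicts the assumption that $b$ is chained.

(iii) The matrix $M=f'(\mathbf e)$ satisfies $M\mathbf e=r$, so (M) applies to it. By (2.2), the vector $y=M^{-1}(b+\mathbf e)>0$ satisfies $f(y)>0$. In particular, all $a_i$ are positive.

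Let $h_i$ be the distance from $i$ to $\operatorname{supp}b$ in $\Gamma$. For $T>0$ put $t_i=T((2d)^{-h_i}-2)$ and $z=e^t$. If $h_i=0$, then $f_i(z)\le a_ie^{-T}-b_i$. If $h_i>0$, some $\nu\in E_i$ involves an index at distance $h_i-1$. For this term $\ell_\nu(t)\ge T(2d)^{-h_i}$, and $f_i(z)/z_i\le a_i-c_\nu e^{\ell_\nu(t)}$. Thus $f(z)<0$ for large $T$, and $z\le y$ by (ii).

The map with components $(b_i+\sum_{\nu\in E_i}c_\nu y^{\alpha_\nu})/a_i$ preserves order. Its iterates from $y$ decrease and stay above $z$, so they converge to a positive solution. Uniqueness follows from (ii). ∎

Monotone convergence of Newton's method for convex maps is classical [20, §13.3]. We need a quantitative version whose constants do not depend on the equation.

**Lemma 2.3.** *Let $y>0$ and $f(y)\ge0$. Then $y^+=y-f'(y)^{-1}f(y)$ is well defined, $y^+\ge y^*$ and $f(y^+)\ge0$. Moreover,*
$$\|\log y^+-\log y^*\|_\infty\le\tfrac12\|\log y-\log y^*\|_\infty^2 .$$

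*Proof.* Let $J=f'(y)$. Since $Jy\ge b$, (M) gives $J^{-1}\ge0$. By (2.2) we have $Jy^+=b\ge Jy^*$. Hence $y^+\ge y^*$ and $H(y^+)\ge Jy^+=b$.

Let $t=\log y-\log y^*\ge0$ and $L=\max_it_i$. Using $-\ell\le e^{-\ell}-1$ and $y^{\alpha_\nu}e^{-\ell_\nu(t)}=e^{t_i}(y^*)^{\alpha_\nu}$, we get
$$
\begin{aligned}
(J(y\circ t))_i&=t_iH_i(y)-\sum_{\nu\in E_i}c_\nu y^{\alpha_\nu}\ell_\nu(t)\\
&\le t_iH_i(y)+H_i(y)-e^{t_i}b_i\le(1+t_i)f_i(y)\le(1+L)f_i(y).
\end{aligned}
$$
Therefore $J^{-1}f(y)\ge y\circ t/(1+L)$, and
$$\frac{y_i^+}{y_i^*}\le\frac{e^{t_i}(1+L-t_i)}{1+L}\le\frac{e^L}{1+L}\le e^{L^2/2}.\qquad∎$$

It therefore suffices to find $y_0>0$ with $f(y_0)\ge0$ and $\|\log y_0-\log y^*\|_\infty\le1$.

## 3 A Perturbation Bound

Put
$$\Lambda=2(2m)^{2n}.$$
For $t\in\mathbb R^n$ and $\nu\in E_i$, define
$$U_\nu=\min\Big\{1,\max_{j\in\operatorname{supp}\alpha_\nu}(t_j-t_i)_+\Big\},\qquad D_\nu=\min\Big\{1,\max_{j\in\operatorname{supp}\alpha_\nu}(t_i-t_j)_+\Big\},$$
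and $\omega_\nu(t)=U_\nu+D_\nu$. Note that $\omega_\nu(-t)=\omega_\nu(t)$. If $\omega_\nu(t)<1$, it is the difference between the largest and the smallest value of $t$ on $\{i\}\cup\operatorname{supp}\alpha_\nu$.

For weights $p_\nu\ge0$ and $q_i\ge0$, let $M(p,q)$ be the matrix given by
$$(M(p,q)v)_i=q_iv_i-\sum_{\nu\in E_i}p_\nu\ell_\nu(v).$$
For example, $M(c,r)=f'(\mathbf e)$. The following lemma is the main tool of the paper.

**Lemma 3.1.** *Suppose that*
$$\sum_{\nu\in E_i}p_\nu\big(e^{\ell_\nu(t)}-1\big)\le q_i,\qquad i\in[n]. \tag{3.1}$$
*Then there is a vector $v$ with $0<v\le\Lambda\mathbf e$ and*
$$(M(p,q)v)_i\ge q_i+\sum_{\nu\in E_i}p_\nu\,\omega_\nu(t),\qquad i\in[n].$$

*Proof.* Renumber the indices so that $t_1\le\dots\le t_n$. Let $\theta=4m^2$, $\Delta_1=1$, and $\Delta_k=\min\{1,t_k-t_{k-1}\}$ for $k\ge2$. Define
$$v_i=\sum_{k=1}^i\theta^{\,n+1-k}\Delta_k .$$
Then $\theta^n\le v_i\le2\theta^n=\Lambda$. Fix $i$, and put
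$$W=\theta^{\,n+1-i},\qquad U=\sum_{\nu\in E_i}p_\nu U_\nu,\qquad D=\sum_{\nu\in E_i}p_\nu D_\nu,\qquad Q=q_i+2D.$$

We first claim that $e^{\ell_\nu(t)}-1\ge U_\nu/d-2D_\nu$. If $D_\nu<1$, then $\ell_\nu(t)\ge U_\nu/d-D_\nu$, because the nonzero entries of $\alpha_\nu$ are at least $1/d$. The claim then follows from $e^\ell-1\ge\ell$. If $D_\nu=1$, the right side is at most $-1$. This proves the claim, and (3.1) yields
$$U\le dQ. \tag{3.2}$$

The definition of $v$ gives $v_i\ge W$ and
$$v_i-v_j\ge W\min\{1,t_i-t_j\}\quad(j<i),\qquad v_j-v_i\le\frac W{\theta-1}\min\{1,t_j-t_i\}\quad(j>i).$$
Hence $-\ell_\nu(v)\ge WD_\nu/d-WU_\nu/(\theta-1)$. Using (3.2), $\theta-1\ge4d^2$ and $W\ge4m^2$, we obtain
$$(M(p,q)v)_i\ge W\Big(q_i+\frac Dd-\frac U{\theta-1}\Big)\ge W\Big(\frac Q{2d}-\frac Q{4d}\Big)\ge mQ.$$
Finally, $mQ=Q+dQ\ge q_i+D+U$ by (3.2). ∎

**Theorem 3.2.** *Multiply each of the numbers $c_\nu$, $r_i$, $b_i$ in (2.1) by its own factor in $[e^{-\sigma},e^{\sigma}]$. Then the positive solution $\hat y$ of the new equation satisfies*
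$$\|\log\hat y-\log y^*\|_\infty\le2\Lambda\sigma .$$

*Proof.* For $\lambda\in[0,1]$, multiply the data by the $\lambda$th powers of the given factors. Assumption 2.1 holds for each $\lambda$. Let $t=t(\lambda)$ be the logarithm of the positive solution. With the data at $\lambda$, it is the unique solution of
$$r_i+\sum_{\nu\in E_i}c_\nu\big(1-e^{\ell_\nu(t)}\big)-b_ie^{-t_i}=0,\qquad i\in[n]. \tag{3.3}$$
Put $p_\nu=c_\nu e^{\ell_\nu(t)}$ and $q_i=b_ie^{-t_i}$. The Jacobian of (3.3) with respect to $t$ is $J=M(p,q)$. Since $J\mathbf e=q$ is chained, $J$ is a nonsingular M-matrix. So $t(\lambda)$ is continuously differentiable.

Differentiate (3.3) with respect to $\lambda$. This shows that $|(J\dot t)_i|$ is at most $\sigma$ times the sum of the absolute values of the summands in row $i$. The summands add up to zero, so that sum is twice the total size of the negative ones. Therefore
$$|(J\dot t)_i|\le2\sigma\Big(q_i+\sum_{\nu\in E_i}p_\nu\big(1-e^{-\ell_\nu(t)}\big)_+\Big)\le2\sigma\Big(q_i+\sum_{\nu\in E_i}p_\nu\omega_\nu(t)\Big).$$

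Equation (3.3) also says that
$$\sum_{\nu\in E_i}p_\nu\big(e^{\ell_\nu(-t)}-1\big)=q_i-r_i\le q_i.$$
Lemma 3.1, applied to $-t$, gives $v\le\Lambda\mathbf e$ with $|J\dot t|\le2\sigma Jv$. Since $J^{-1}\ge0$, we have $|\dot t|\le2\sigma\Lambda\mathbf e$. Integration over $[0,1]$ completes the proof. ∎

**Remark.** The best constant in Theorem 3.2 is $m^{\Theta(n)}$ for $m\ge3$. Indeed, consider
$$x_1^d=1,\qquad x_i^d=x_{i-1}x_n^{d-1}\quad(1<i<n),\qquad(1+r_n)x_n^d=x_{n-1}x_n^{d-1}. \tag{3.4}$$
Its positive solution has $y_n^*=(1+r_n)^{-d^{\,n-1}}$. At $r_n=1$, the derivative of $\log y^*_n$ with respect to $\log r_n$ is $-d^{\,n-1}/2$. Only $\log\Lambda=O(n\log m)$ will enter the cost of our method.

## 4 A Strongly Polynomial Newton Method

The initial point is constructed in three stages. First we linearize some terms and eliminate them, which leaves an equation that is bounded away from singularity. Next a linear program locates the logarithm of its solution in a box whose size depends only on $n$, $m$ and $N$. Then a convex program over this box gives the required accuracy.

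Let $M=f'(\mathbf e)$ and $G=M^{-1}\ge0$. For $\eta\in(0,1]$ put
$$K=\frac{4\Lambda^2}{\eta},\qquad\delta=\frac1{4NK}. \tag{4.1}$$
Partition each $E_i$ into sets $E_i'$ and $E_i''$ such that
$$G_{ii}c_\nu\ge K\quad(\nu\in E_i'),\qquad G_{ii}c_\nu\le4K\quad(\nu\in E_i''). \tag{4.2}$$
The overlap of the two conditions will allow for rounding errors in Section 5.

For each $\nu\in E_i'$, replace $y^{\alpha_\nu}$ in (2.1) by $\alpha_\nu^Ty$. This gives the equation
$$\tilde f(y):=Py-C(y)-b=0,\qquad C(y)_i=\sum_{\nu\in E_i''}c_\nu y^{\alpha_\nu},\qquad P=M+C'(\mathbf e), \tag{4.3}$$
where $C'$ is the Jacobian of $C$. Each linearized term has become a sum of terms $c_\nu\alpha_{\nu j}(y_i-y_j)$. So (4.3) is again of the form (2.1), with the same $\Gamma$, $r$ and $b$. Let $\tilde y$ be its positive solution.

The matrix $P$ has nonpositive off-diagonal entries and $P\ge M$. Hence it is a nonsingular M-matrix [4], and (4.3) is equivalent to
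$$y=\Phi(y):=\Phi_0(y)+P^{-1}b,\qquad\Phi_0(y)=P^{-1}C(y). \tag{4.4}$$

**Lemma 4.1.** *(i) We have $y^*\le\tilde y\le e^{\eta/2}y^*$.*

*(ii) There is a vector $w>0$ with $\Phi_0(w)\le(1-\delta)w$.*

*(iii) If $y>0$ and $\Phi(y)\le y$, then $z=\Phi(y)$ satisfies $\tilde y\le z\le y$ and $f(z)\ge0$.*

*Proof.* (i) Since $y^{\alpha_\nu}\le\alpha_\nu^Ty$, we have $f\ge\tilde f$. Thus $\tilde y\ge y^*$ by Lemma 2.2(ii).

By (3.3), the vector $t=\log y^*$ satisfies (3.1) with $p=c$ and $q=r$. Let $v$ be the vector from Lemma 3.1. Since $Mv\ge0$ and $G\ge0$,
$$\Lambda\ge v_i\ge G_{ii}(Mv)_i\ge G_{ii}c_\nu\omega_\nu(t),\qquad\nu\in E_i.$$
For $\nu\in E_i'$ it follows that $\omega_\nu(t)\le\Lambda/K<1$.

For such a term, apply the mean value theorem on the segment from $y_i^*\mathbf e$ to $y^*$. It gives a point $z$ of the segment with
$$y_i^*-(y^*)^{\alpha_\nu}=\sum_{j\in\operatorname{supp}\alpha_\nu}\xi_{\nu j}\,\alpha_{\nu j}\,(y_i^*-y_j^*),\qquad\xi_{\nu j}=z^{\alpha_\nu}/z_j .$$
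The components of $z$ on $\operatorname{supp}\alpha_\nu$ lie between the smallest and the largest value of $y^*$ on $\{i\}\cup\operatorname{supp}\alpha_\nu$. Hence $|\log\xi_{\nu j}|\le\omega_\nu(t)\le\Lambda/K$.

Thus $y^*$ solves exactly the equation obtained from (4.3) by multiplying the coefficients $c_\nu\alpha_{\nu j}$ by $\xi_{\nu j}$. Theorem 3.2 gives
$$\|\log\tilde y-\log y^*\|_\infty\le2\Lambda^2/K=\eta/2.$$

(ii) We first note that $G_{ji}\le G_{ii}$ for all $i,j$. Indeed, the vector $g$ with $g_j=G_{ii}-G_{ji}$ has $g_i=0$ and $(Mg)_j=G_{ii}r_j\ge0$ for $j\ne i$. Principal submatrices of $M$ have nonnegative inverses, so $g\ge0$.

Let $w=GP\mathbf e=\mathbf e+GC(\mathbf e)$. By (4.2),
$$1\le w_j\le1+\sum_i\sum_{\nu\in E_i''}G_{ii}c_\nu\le4NK=1/\delta .$$
By the arithmetic–geometric mean inequality,
$$\Phi_0(w)\le P^{-1}C'(\mathbf e)w=P^{-1}(P-M)w=w-\mathbf e\le(1-\delta)w .$$

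(iii) Since $\Phi(\tilde y)=\tilde y>0$, no component of $\Phi$ vanishes identically. So $z>0$. Moreover,
$$f(z)\ge\tilde f(z)=C(y)-C(z)\ge0.$$
Lemma 2.2(ii), applied to (4.3), gives $z\ge\tilde y$. ∎

For the second stage, consider any map of the form
$$\Phi(y)=\Phi_0(y)+\hat b,\qquad\Phi_0(y)_i=\sum_{\nu\in\hat E_i}\hat c_\nu y^{\alpha_\nu},$$
with $\hat b\ge0$, $\hat c_\nu>0$, $|\hat E_i|<N$, and exponent vectors as in (2.1). The map (4.4) has this form. We have
$$e^{-t_i}\Phi_i(e^t)=\hat b_ie^{-t_i}+\sum_{\nu\in\hat E_i}\hat c_\nu e^{\ell_\nu(t)}. \tag{4.5}$$
Let $\mathcal T$ be the set of $t$ for which every single summand in (4.5) is at most one. It is the polyhedron
$$\mathcal T=\{t:\ t_i\ge\log\hat b_i\ \text{ if }\hat b_i>0,\quad t_i\ge\log\hat c_\nu+\alpha_\nu^Tt\ \text{ for }\nu\in\hat E_i,\quad i\in[n]\}.$$

**Lemma 4.2.** *Let $\delta\in(0,1)$, and suppose that $\Phi_0(w)\le(1-\delta)w$ for some $w>0$. Put*
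$$R=m^{n-1}\log(2N/\delta).$$
*Then for every $\tau\in\mathcal T$ there is a vector $\bar t$ with*
$$\tau\le\bar t\le\tau+R\mathbf e,\qquad\Phi(e^{\bar t})\le(1-\delta/2)\,e^{\bar t}.$$

*Proof.* Translating $t$ by $\log w$ only changes the coefficients in (4.5). So we may assume that $w=\mathbf e$, that is, $\sum_{\nu\in\hat E_i}\hat c_\nu\le1-\delta$ for all $i$. After this translation, renumber so that $\tau_1\le\dots\le\tau_n$.

Let $R_0=\log(2N/\delta)$ and $R_k=d\,m^{k-1}R_0$ for $k\ge1$. Then
$$R_0+R_1+\dots+R_{k-1}=R_k/d. \tag{4.6}$$
Define
$$\chi_i=R_0+\sum_{k=i}^{n-1}\min\{R_k,\ \tau_{k+1}-\tau_k\},\qquad\bar t=\tau+\chi .$$
We have $R_0\le\chi_i\le R$ and $\bar t_{k+1}-\bar t_k=(\tau_{k+1}-\tau_k-R_k)_+$.

Fix $i$ and $\nu\in\hat E_i$. If $\bar t_j\le\bar t_i$ for all $j\in\operatorname{supp}\alpha_\nu$, then $\hat c_\nu e^{\ell_\nu(\bar t)}\le\hat c_\nu$. Together, such terms contribute at most $1-\delta$ to (4.5).

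Otherwise $\bar t_j>\bar t_i$ for some $j\in\operatorname{supp}\alpha_\nu$. Then $\tau_{k+1}-\tau_k>R_k$ for some $k$ with $i\le k<j$, and so $\chi_j-\chi_i\le-R_k\le-R_i$. Every index $j'$ satisfies $\chi_{j'}-\chi_i\le R_1+\dots+R_{i-1}$. By (4.6),
$$\ell_\nu(\chi)\le-R_i/d+R_1+\dots+R_{i-1}=-R_0 .$$
Since $\tau\in\mathcal T$, this gives $\hat c_\nu e^{\ell_\nu(\bar t)}\le e^{-R_0}=\delta/(2N)$. Likewise $\hat b_ie^{-\bar t_i}\le\delta/(2N)$. There are at most $N$ summands of these two kinds, so (4.5) is at most $1-\delta/2$ at $\bar t$. ∎

We return to the map (4.4), with $\delta$ from (4.1). Let $\psi_i(t)$ be the logarithm of (4.5), and let $\psi=\max_i\psi_i$. These functions are convex and have Lipschitz constant $2$ in the maximum norm.

**Lemma 4.3.** *The linear program*
$$\min\{\mathbf e^Tt:\ t\in\mathcal T\} \tag{4.7}$$
*has a unique solution $\tau$. The convex set*
$$\mathcal K=\{t:\ \psi(t)\le0,\ \ \tau\le t\le\tau+(R+2)\mathbf e\}$$
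*has $\tilde t=\log\tilde y$ as its least element. It contains a cube $\{t:\|t-t^\circ\|_\infty\le\delta/4\}$ whose centre satisfies $\psi(t^\circ)\le-\delta/2$.*

*Proof.* At $\tilde t$ the sum (4.5) equals one, so $\tilde t\in\mathcal T$. For any $\tau\in\mathcal T$, Lemmas 4.1(ii), 4.2 and 4.1(iii) give $\tilde t\le\bar t\le\tau+R\mathbf e$. Thus $\mathcal T$ is bounded below, and (4.7) has a solution $\tau$.

The set $\mathcal T$ is closed under componentwise minima. Hence $\tau$ is its least element, and $\tau\le\tilde t\le\tau+R\mathbf e$. So $\tilde t\in\mathcal K$, and it is the least element by Lemma 4.1(iii).

Finally, $t^\circ=\bar t+\mathbf e$ satisfies $\psi(t^\circ)\le\psi(\bar t)\le-\delta/2$. The Lipschitz bound gives the cube. ∎

The steps of the method are as follows.

**Algorithm 4.4 (Strongly Polynomial Newton Method).**

- **Initial.** Given $\mathcal A$, $b$, a scaling vector $u$ and $\epsilon\in(0,1)$, form (2.1). Let $\eta=1$.
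- **Step 1.** Compute $G=f'(\mathbf e)^{-1}$, choose a partition (4.2), and form $\Phi$ by (4.4).
- **Step 2.** Solve the linear program (4.7) to get $\tau$.
- **Step 3.** Find $t\in\mathcal K$ that minimizes $\mathbf e^Tt$ over $\mathcal K$ up to an additive error $\eta/2$. Let $y_0=\Phi(e^t)$.
- **Step 4.** Let $\bar k=\lceil\log_2\log_2(2/\epsilon)\rceil$. For $k=0,\dots,\bar k-1$, solve the linear system $f'(y_k)y_{k+1}=b$. Return $x=u\circ y_{\bar k}^{[1/d]}$.

**Remark.** By (2.2), Step 4 is Newton's method with unit steplength. For Steps 2 and 3 we use two known results.

- **(LP)** Consider a linear program with $n$ variables and $p$ constraints whose matrix has integer entries of modulus at most $m$. For any real right side and objective, it can be solved, or found to be infeasible or unbounded, in a number of operations polynomial in $n$, $p$ and $\log m$. This is Tardos's theorem [22]. See [6, 23] for real data.
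- **(E)** Let a compact convex set in $\mathbb R^n$ lie in a given ball of radius $R_{\rm out}$ and contain some ball of radius $R_{\rm in}$. Let a convex function vary by at most $V\ge\zeta$ on it. The ellipsoid method finds a point of the set with value within $\zeta$ of the minimum in $O(n^2\log(2R_{\rm out}V/(R_{\rm in}\zeta)))$ steps. Each step needs one separation or subgradient computation and $O(n^2)$ further operations [5, Theorem 2.4].

We can now prove the main theorem.

**Theorem 4.5.** *Let $\mathcal A$ be a strong M-tensor with a given scaling vector. Let $b\ge0$, and suppose that (1.2) has a positive solution $x^*$. Then Algorithm 4.4 returns a vector $x$ with*
$$x^*\le x\le e^{\epsilon}x^* .$$
*The initialization and Steps 1–3 are strongly polynomial. They consist of one linear program of type (LP), with $n$ variables and at most $nN$ constraints, and $O(n^4N\log m)$ further operations. Step 4 takes $O(n^3+nN)$ operations for each of its $\lceil\log_2\log_2(2/\epsilon)\rceil$ Newton steps.*

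*Proof.* Assumption 2.1 holds by Lemma 2.2(i). By Lemma 4.3, the vector $t$ of Step 3 satisfies $t\ge\tilde t$ and $\mathbf e^T(t-\tilde t)\le1/2$. Lemma 4.1 then gives $f(y_0)\ge0$ and
$$\log y^*\le\tilde t\le\log y_0\le t\le\tilde t+\tfrac12\mathbf e\le\log y^*+\mathbf e .$$
By Lemma 2.3, $0\le\log y_k-\log y^*\le2^{1-2^k}\mathbf e$ for all $k$. This proves the error bound.

The initialization, Step 1 and each Newton step cost $O(n^3+nN)$ operations. After multiplication by $d$, the constraint matrix of (4.7) has integer entries of modulus at most $d$. The data of the equation occur only in its right side. So (LP) applies to Step 2.

Like terms were collected, so $N\le n(1+m^n)$. Hence $\log(1/\delta)$ and $\log R$ are both $O(n\log m)$. By Lemma 4.3 we may apply (E) with
$$R_{\rm out}=\sqrt n\,(R+2),\qquad R_{\rm in}=\delta/4,\qquad V=n(R+2),\qquad\zeta=1/2.$$
This takes $O(n^3\log m)$ steps. To separate a point from $\mathcal K$ we check the box, evaluate all $\psi_i$, and compute at most one gradient. That costs $O(nN)$ operations. ∎

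## 5 Extensions

In this section we first drop the assumption that a positive solution exists. We then treat the case where no scaling vector is given, and finally computation with finite precision.

### 5.1 The extremal nonnegative solutions

For $S\subseteq[n]$, the *subequation on $S$* consists of the rows $i\in S$ of (2.1), with $y_j=0$ for $j\notin S$. It is again of the form (2.1): each term not supported in $S$ is deleted, and its coefficient is added to $r_i$. Denote its digraph by $\Gamma_S$.

If $w>0$ and $H(w)>0$, then the restriction of $w$ has the same property for the subequation. By Lemma 2.2, the subequation has a positive solution if and only if $b_S$ is chained in $\Gamma_S$. Reductions to the support of a solution are also used in [13, 17].

**Theorem 5.1.** *Let $\mathcal A$ be a strong M-tensor with a given scaling vector, and let $b\ge0$ be arbitrary. Let $x^*$ be the minimal or the maximal nonnegative solution of (1.2). Then a vector $x$ with $x^*\le x\le e^\epsilon x^*$ can be computed within the bounds of Theorem 4.5.*

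*Proof.* It suffices to find the support of $x^*$ and to apply Algorithm 4.4 to the subequation on it. An empty support means $x^*=0$.

For the minimal solution, start from $S=\operatorname{supp}b$. As long as some row $i\notin S$ has a term supported in $S$, add $i$ to $S$. At the end, $b_S$ is chained in $\Gamma_S$. The positive solution of the subequation, extended by zeros, solves (2.1), because the other rows read $0=0$. By induction along the construction, every nonnegative solution is positive on $S$. Its restriction to $S$ has a nonnegative residual in the subequation. So Lemma 2.2(ii) shows that our solution is minimal.

For the maximal solution, start from $S=[n]$. As long as some $i\in S$ has no path to $\operatorname{supp}b$ in $\Gamma_S$, delete $i$. If a nonnegative solution has support $T$, then $b_T$ is chained in $\Gamma_T$. Hence no element of $T$ is ever deleted.

At the end, $b_S$ is chained in $\Gamma_S$. A deleted row $i$ has $b_i=0$. It has no term supported in the final $S$, since such a term would have provided a path when $i$ was deleted. Thus the positive solution of the subequation, extended by zeros, solves (2.1). It is maximal by Lemma 2.2(ii).

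Both constructions take $O(n^2N)$ operations. ∎

### 5.2 The spectral radius and the computation of a scaling vector

In the next theorem, $N$ is $n$ plus the number of all monomials in $\mathcal Bx^{d}$, including the diagonal ones. No irreducibility is assumed.

**Theorem 5.2.** *Let $\mathcal B\ge0$ and $\epsilon\in(0,1]$. One can decide whether $\rho(\mathcal B)=0$ and, if it is not, find $u>0$ with*
$$\rho(\mathcal B)\le\max_i\frac{(\mathcal Bu^{d})_i}{u_i^{d}}\le e^\epsilon\rho(\mathcal B).$$
*This takes one linear program of type (LP) and $O(n^3N(n\log m+\log(1/\epsilon)))$ further operations.*

*Proof.* We may assume that $\mathcal B\ne0$. Write $(\mathcal Bx^d)_i=\sum_{\nu\in E_i}c_\nu y^{\alpha_\nu}$ with $y=x^{[d]}$, and let
$$\varphi(t)=\log\max_i\sum_{\nu\in E_i}c_\nu e^{\ell_\nu(t)},\qquad\varphi_0(t)=\max_\nu\big(\log c_\nu+\ell_\nu(t)\big).$$
The function $\varphi$ is convex, and $\inf\varphi=\log\rho(\mathcal B)$ by (1.3). Moreover, $\varphi_0\le\varphi\le\varphi_0+\log N$, as in [9].

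Minimizing $\varphi_0$ is a linear program of type (LP). It is unbounded exactly when $\rho(\mathcal B)=0$. Otherwise let $\tau$ be a minimizer, so that $\varphi_0(\tau)\le\log\rho(\mathcal B)$.

Put $\lambda=e^{\epsilon/2}\rho(\mathcal B)$ and $\delta=\epsilon/4$. Then $(1-\delta)\lambda>\rho(\mathcal B)$. By (1.3), Lemma 4.2 applies to the map with coefficients $c_\nu/\lambda$ and $\hat b=0$, and $\tau$ lies in its polyhedron $\mathcal T$. Hence the minimum of $\varphi$ on the box $\tau\le t\le\tau+R\mathbf e$ is at most $\log\lambda$.

This box is known without knowing $\lambda$, and $\varphi$ varies by at most $2R$ on it. Use (E) to minimize $\varphi$ on the box within $\epsilon/2$, and take $u=e^{t/d}$. ∎

Now let $\mathcal A=s\mathcal I-\mathcal B$ be a strong M-tensor, and let $\gamma=1-\rho(\mathcal B)/s$. Apply Theorem 5.2 to $\mathcal B+s\mathcal I$, whose spectral radius is $2s(1-\gamma/2)>0$. Use the accuracies $2^{-2^k}$, $k=0,1,\dots$, and stop when $\mathcal Au^d>0$. This happens at the latest when the accuracy is below $\gamma/2$.

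Thus a scaling vector is found in a number of operations polynomial in $N$, $\log m$ and $\log(1/\gamma)$. After that, Theorem 5.1 applies to every $b\ge0$.

### 5.3 Floating point data

We finally show that the method does not rely on exact real arithmetic. A *floating point number* is a number $p\,2^q$ with integers $p\ge0$ and $q$, both written in binary. Its ordinary binary expansion can be exponentially longer than this description. By (3.4), the solution can be equally extreme even for small integer data, so we ask for its logarithm.

**Theorem 5.3.** *Let (2.1) satisfy Assumption 2.1, and let the $c_\nu$, $r_i$ and $b_i$ be floating point numbers. Given a rational $\epsilon\in(0,1)$, a Turing machine can compute a rational vector $t$ with*
$$\|t-\log y^*\|_\infty\le\epsilon$$
*in time polynomial in the length of the input.*

*Proof.* Take $\eta=\epsilon$. By Lemma 4.1(i), it suffices to approximate $\tilde t$ within $\epsilon/2$.

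The inverse of a nonsingular M-matrix with nonnegative row sums can be computed from these row sums and the moduli of its off-diagonal entries. This takes $O(n^3)$ additions, multiplications and divisions of nonnegative numbers [3, 11]. Since $M\mathbf e=r$ and $P\mathbf e=r+C(\mathbf e)$, the numbers $G_{ii}c_\nu$ and all coefficients of $\Phi$ result from polynomially many such operations.

In floating point arithmetic, each operation at most doubles the largest error in the logarithms of the nonzero numbers computed so far, and adds one rounding error. It also at most doubles the largest modulus of these logarithms, up to an additive constant. Zeros are computed exactly. So all exponents have polynomial length, and the logarithms can be obtained within any $\zeta>0$ in time polynomial in the input length and $\log(1/\zeta)$. In particular, we obtain a partition (4.2) by computing $G_{ii}c_\nu$ within a factor $2$ and comparing it with $2K$.

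The unique solution $\tau$ of (4.7) is a vertex of $\mathcal T$. By Cramer's rule, we can compute an integer $B$ of polynomial length such that $\mathcal K$ is contained in
$$\mathcal K'=\{t:\ \psi(t)\le0,\ \|t\|_\infty\le B\}.$$
By Lemma 4.1(iii), $\tilde t$ is also the least element of $\mathcal K'$.

At a rational point $t$ with $\|t\|_\infty\le B$, the functions $\psi_i$ and their gradients can be evaluated to any absolute accuracy in polynomial time, by factoring out a nearly largest summand of (4.5). Recall that $\psi(t^\circ)\le-\delta/2$. Convexity gives two facts.

- If $\psi(t)\le\zeta\le\delta/2$, then $t+(2\zeta/\delta)(t^\circ-t)\in\mathcal K'$. So $t$ is within $4B\zeta/\delta$ of $\mathcal K'$ in the maximum norm.
- If $\psi_i(t)>0$, then $\nabla\psi_i(t)$ separates $t$ from $\mathcal K'$, and $\|\nabla\psi_i(t)\|_1\ge\delta/(4B)$.

Hence $\mathcal K'$ has a polynomial time weak separation oracle. By [12, Corollary 4.2.7], for any rational $\zeta>0$ we can find in polynomial time a rational point $t$ within $\zeta$ of $\mathcal K'$ such that $\mathbf e^Tt\le\mathbf e^Tt'+\zeta$ whenever the ball of radius $\zeta$ about $t'$ lies in $\mathcal K'$.

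For $\zeta\le\delta/4$, the point $t'=\tilde t+(4\zeta/\delta)(t^\circ-\tilde t)$ has this property. Therefore
$$t\ge\tilde t-\zeta\mathbf e,\qquad\mathbf e^T(t-\tilde t)\le\zeta(1+8nB/\delta).$$
The choice $\zeta=\epsilon\delta/(20nB)$ gives $\|t-\tilde t\|_\infty\le\epsilon/2$. ∎

By Theorem 3.2, the same conclusion holds for rational $c_\nu$, $r_i$ and $b_i$, since they may first be rounded to floating point numbers of polynomial length.

## 6 Final Remarks

The results above are worst-case bounds, and we report no numerical experiments. The threshold $K$ is very large and Step 3 uses the ellipsoid method. We do not expect Algorithm 4.4 in its present form to compete with the method of [17] on well-scaled problems.

The bound in Theorem 4.5 requires a scaling vector. Four of the five test problems in [17] have $u=\mathbf e$, and the fifth is triangular. For a general strong M-tensor given without one, our bound still contains $\log(1/\gamma)$, and we do not claim that this dependence can be removed.
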